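# Lower Bounds for Multi-access Coded Caching with Linear Subpacketization and Arbitrary Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-access coded caching with $N\ge K$ files, $K$ caches of size $M$, and $K$ users who each read $L$ consecutive caches. The placement is uncoded, treats all files alike, and uses $F=O(K)$ packets per file. We prove that if $LM/N$ stays bounded away from $1$, then the rate is $\Omega(\log^*K)$ for every such placement and every delivery policy, linear or nonlinear. A constant rate therefore needs superlinear subpacketization. To our knowledge, this was known only for placement delivery arrays, even when $L=1$. The result comes from a lower bound for a structured index coding problem, which extends the Ruzsa–Szemerédi theorem on induced matchings to arbitrary index codes. For cyclic placements with $F=O(K)$ and integer $1\le KM/N=o(\log(K/L))$, we also determine the optimal rate to first order: it is $(1/2-o(1))K$.

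## I. Introduction

Coded caching, introduced by Maddah-Ali and Niesen [1], can serve any number of users at a bounded rate, provided each user caches a fixed fraction of the library. The same holds in the multi-access coded caching (MACC) problem of Hachem, Karamchandani and Diggavi [2] when the access degree $L$ is bounded. These schemes split each file into exponentially many packets. Several works therefore design MACC policies with *linear subpacketization*, meaning $F=O(K)$ packets per file [3]–[6].

Much less is known about what this restriction must cost. Kota and Karamchandani [3] leave both a lower bound and the exact trade-off as future work. The closest result is due to Shangguan, Zhang and Ge [9]. They deduce from the Ruzsa–Szemerédi theorem [10] that a placement delivery array (PDA) [8] cannot have both constant rate and linear subpacketization.

In a PDA, each packet is recovered from a single XOR, and the argument of [9] depends on this. It covers neither the local-coloring delivery of [3] nor the interference alignment of Wan, Wei, Cheng and Caire [7]. The distinction matters, because in index coding linear codes can beat one-shot XORs by a polynomial factor [15], and nonlinear codes can beat linear ones [14].

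In this paper, we place no restriction on the delivery. For uncoded placements that treat all files alike, and for $N\ge K$, our contributions are as follows.

- We prove a lower bound for the index coding problem (ICP) that any such placement induces. It holds for all index codes and contains the Ruzsa–Szemerédi theorem as a special case.
- We deduce that linear subpacketization forces rate $\Omega(\log^*K)$ when $LM/N$ is bounded away from $1$. We also give a version for growing $L$.
- For cyclic placements with linear subpacketization and small caches, we show that the optimal rate is asymptotically $K/2$. The policy of [3] is thus asymptotically optimal in this class and regime.

Sections II and III give the notation and the setting. Section IV treats the ICP, Section V explains our approach, and Section VI states the results for MACC. Section VII concludes. The longer proofs are in the appendices.

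## II. Notations

- $[m]=\{1,\dots,m\}$, and $\mathbb Z_K$ denotes the integers modulo $K$.
- $P\triangle P'$ is the symmetric difference of two sets.
- Logarithms have base $2$.
- For $y>0$, $\log^*y$ is the least number of applications of $\log$ that brings $y$ to at most $1$.

## III. Setting

A server holds $N\ge K$ independent, uniformly distributed files of $B$ bits. It reaches $K$ users over a noiseless broadcast link. There are $K$ caches of $MB$ bits each, and user $k$ reads caches $k,\dots,k+L-1$ modulo $K$, where $1\le L\le K$.

*1) Placement phase.* Each file is split into $F$ equal packets. Each cache selects at most $FM/N$ packet indices and stores those packets of every file. Unless stated otherwise, "placement" means this kind of placement, which is the kind used in [1], [3]–[9].

A placement is *cyclic* if $F=cK$ for an integer $c$, the packets are indexed by $(a,f)\in[c]\times\mathbb Z_K$, and packet $(a,f)$ is stored in the caches $f+A_a$ for some sets $A_a\subseteq\mathbb Z_K$. The placement of [3], [5] is cyclic with $c=1$.

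*2) Delivery phase.* Each user requests a file. The server broadcasts at most $RB$ bits, which may be any function of the files and the requests. Every user must recover its file exactly from the broadcast and its caches. The worst-case value of $R$ is the *rate*.

Here $F$ counts only the packets created at placement. The delivery may split them further at no charge, so our lower bounds also hold when both phases are counted, as in [3].

### A. Previous Results

With unrestricted subpacketization, the following rate is known.

**Proposition 1** ([7, Theorem 1]). *For $M=iN/K$ with $i\in[\lfloor K/L\rfloor]$, the rate*
$$\frac{(K-iL)(K-iL+i)}{K(i+1)}$$
*is achievable with $F=\frac Ki\binom{K-iL+i-1}{i-1}$.*

This rate is at most $K/(i+1)$. It is also at most $L(1-\mu)/\mu$, where $\mu=LM/N$. In particular, it is bounded when $L$ and $\mu$ are fixed.

**Proposition 2** ([9]). *Let $L=1$ and fix $M/N\in(0,1)$. There is no family of PDAs with $K\to\infty$, constant rate, and $F$ linear in $K$.*

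In the other direction, for $L=1$ and a fixed cache fraction, Shanmugam, Tulino and Dimakis [11] achieve rate $K^\varepsilon$ with $F=K$, for any $\varepsilon>0$ and large $K$. The subpacketization lower bounds of [12] assume random placement and clique-cover delivery.

## IV. Index Coding Problem – Preliminaries

In an ICP, a server holds independent, uniform messages of equal size. Each user wants some messages and knows some others. An index code has rate $S$ if its broadcast is at most $S$ messages long and satisfies every user.

Let $\mathcal E\subseteq[K]\times[F]$ be a bipartite graph between users and packets. Write $C_f$ for the set of edges at packet $f$, and $C_J=\bigcup_{f\in J}C_f$. The *$\mathcal E$-ICP* has one message $x_e$ for each edge $e\in\mathcal E$, and user $k$ has

- want set $\mathcal W_k=\{(k,f):(k,f)\in\mathcal E\}$, and
- known set $\mathcal K_k=\bigcup_{f:(k,f)\notin\mathcal E}C_f$.

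We say that $k$ *misses* $f$ if $(k,f)\in\mathcal E$. The standard converse is the acyclic bound [13]. Here it says that, for every ordering $k_1,\dots,k_K$ of the users,
$$S\ \ge\ \sum_{j=1}^K\big|\{f: k_1,\dots,k_j\text{ all miss }f\}\big|.\tag{1}$$

Our main technical result is a different bound.

**Theorem 3.** *Let $|\mathcal E|\ge\delta KF$ with $\delta>0$. Every index code of rate $S$ for the $\mathcal E$-ICP, linear or not and of any block length, satisfies*
$$S\ \ge\ \frac{\delta^2K}{150}\left(\log^*(\delta K)-\log^*\frac{S}{\delta F}\right).$$

The proof is in Appendix A. Two examples compare the theorem with earlier tools.

**Example 1.** Suppose $\mathcal E$ is partitioned into $S$ induced matchings. Sending the XOR of each matching is an index code of rate $S$. If $F=K$ and $S=O(K)$, Theorem 3 gives $|\mathcal E|=o(K^2)$. This is the induced matching theorem of Ruzsa and Szemerédi [10].

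**Example 2.** The bound (1) cannot give Theorem 3. Let $F=K$ and include each edge independently with probability $1/2$. By a union bound, with probability at least $1-1/K$, whenever some $j$ users miss $h$ common packets we have
$$jh\le j\log(eK/j)+h\log(eK/h)+3\log K.$$
If $h\ge\max\{j,\log K\}$, this gives $j\le2\log(eK/h)+3$. The same holds with $j$ and $h$ exchanged. So only $O(K)$ pairs $(j,h)$ occur, and the right side of (1) is $O(K)$ for every ordering. Theorem 3 gives $S=\Omega(K\log^*K)$ with high probability.

## V. Our Approach

### A. From a Caching Policy to an ICP

Fix a MACC policy of rate $R$, and let the users request distinct files. Put $(k,f)\in\mathcal E$ if none of the caches of user $k$ stores packet $f$. Let $x_{(k,f)}$ be packet $f$ of the file that $k$ requests, and fix all other packets in the library to constants.

The contents of the caches of user $k$ are now a function of the messages in $\mathcal K_k$. The delivery policy is therefore an index code for the $\mathcal E$-ICP, with
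$$S=RF,\qquad|\mathcal E|\ge(1-LM/N)KF.\tag{2}$$

### B. Outline of the Converse

A general code has no matchings to which a removal lemma could be applied. We instead define a conditional mutual information $\lambda(k,f)$, which measures how much user $k$ relies on packet index $f$. It is at most $1$ when $k$ misses $f$. The proof has three steps.

1. A short broadcast rules out large triangular submatrices of $\lambda$ with large diagonal entries.
2. At suitable thresholds, the packets therefore fall into few classes, within which they are relied on by almost the same users.
3. We erase a few representatives of each class. The broadcast then reveals little about any other packet of that class. Yet most users who want such a packet hardly rely on the erased ones. These two facts conflict when $\mathcal E$ is dense.

Choosing a threshold from a rapidly decreasing sequence is an idea from the strong regularity lemma [17]. Deriving few classes from a forbidden triangular pattern follows the regularity theory of stable graphs [18]. Our proof does not invoke either result.

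## VI. Main Results

Substituting (2) into Theorem 3 gives our bound for all placements.

**Theorem 4.** *Let $N\ge K$ and $LM/N\le1-\delta$ with $\delta>0$. Every MACC policy with a placement as in Section III and arbitrary delivery satisfies*
$$R\ \ge\ \frac{\delta^2}{150}\cdot\frac KF\left(\log^*(\delta K)-\log^*\frac R\delta\right).$$

**Corollary 5.** *Under the assumptions of Theorem 4, fix $\delta,c,R_0>0$ and let $K\to\infty$.*

1. *If $F\le cK$, then $R\ge\big(\frac{\delta^2}{150c}-o(1)\big)\log^*K$.*
2. *If $R\le R_0$, then $F\ge\big(\frac{\delta^2}{150R_0}-o(1)\big)K\log^*K$.*

*Proof.* In both cases we may assume $R=O(\log^*K)$. The bracket in Theorem 4 is then $(1-o(1))\log^*K$. ∎

This extends Proposition 2 from PDAs to every delivery policy. For fixed $L$ and fixed $LM/N\in(0,1)$, comparison with Proposition 1 shows that linear subpacketization costs an unbounded factor in rate.

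When $L$ grows and $LM/N$ is fixed, Proposition 1 gives rate $O(L)$. The next theorem bounds the subpacketization needed for such a rate.

**Theorem 6.** *Under the assumptions of Theorem 4, if $R\le\rho L$ with $\rho>0$, then*
$$F\ \ge\ \frac{\delta^2}{1200\rho}\cdot\frac KL\left(\log^*\frac{\delta K}{4L}-\log^*\frac{4\rho}{\delta^2}\right).$$

For cyclic placements and small caches, we obtain matching bounds.

**Theorem 7.** *Let $N\ge K$ and $M=iN/K$, where $i$ and $c$ are positive integers. Let $R_{\rm cyc}$ be the least rate over all cyclic placements with $F=cK$ and all delivery policies. With $Q=\lfloor(K/L)^{1/(ci)}\rfloor$,*
$$\left(\frac12-\frac4Q\right)K\ \le\ R_{\rm cyc}\ \le\ \frac{K-1}2.$$
*In particular, $R_{\rm cyc}=(1/2-o(1))K$ whenever $ci=o(\log(K/L))$.*

Theorems 6 and 7 are proved in Appendices B and C. In the regime of Theorem 7, the rates of [3] are $(1/2+o(1))K$, so no other cyclic placement or delivery improves them to first order. Raising $i$ above $1$ brings no first-order gain either, although rate $K/(i+1)$ is achievable with more packets.

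**Remark 8.** Theorem 4 uses the access structure only through $|\mathcal E|\ge\delta KF$. It holds for every access topology in which the users miss at least a $\delta$ fraction of the packets on average.

**Remark 9.** For very large libraries, the files need not be placed alike. Suppose each file has its own uncoded placement of $F$ equal packets. By Markov's inequality, at least $\delta N/2$ files have at least $\delta KF/2$ missing user–packet pairs. If $N\ge(2/\delta)K2^{KF}$, then $K$ of these files have the same placement. Requesting them gives Theorem 4 with $\delta/2$ in place of $\delta$.

**Remark 10.** Since $\log^*$ grows extremely slowly, Corollary 5 is an asymptotic impossibility result and gives no useful numerical bound at practical sizes. For PDAs with $F=\Theta(K)$, Fox's removal lemma [16] gives the larger bound $2^{\Omega(\log^*K)}$. We do not match that bound for general delivery.

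## VII. Conclusions

For $N\ge K$ and uncoded placement that treats all files alike, no delivery policy achieves a constant rate with linear subpacketization while the users miss a fixed fraction of the library. For cyclic placements with linear subpacketization and small caches, the optimal rate is asymptotically $K/2$.

The full trade-off remains open. For $L=1$ and a fixed cache fraction, there is a wide gap between our lower bound and the construction of [11]. We also do not know whether Theorem 7 holds for non-cyclic placements. Our results do not cover coded placement.

## Appendix A: Proof of Theorem 3

Let $X$ be the broadcast, and measure entropy in units of one message. For $\Omega\subseteq\mathcal E$, write $x_\Omega=(x_e)_{e\in\Omega}$ and define
$$D(\Omega)=I(X;x_\Omega)\in[0,S].$$
The messages are independent, so for $\Gamma$ disjoint from $\Omega$,
$$D(\Omega\cup\Gamma)-D(\Omega)=|\Gamma|-H(x_\Gamma\mid X,x_\Omega).\tag{3}$$
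This increment lies in $[0,|\Gamma|]$. It does not decrease when $\Omega$ grows while staying disjoint from $\Gamma$.

For arbitrary $\Gamma$ and $\Omega$, define the loss
$$\ell(\Gamma;\Omega)=D(\Omega)-D(\Omega\setminus\Gamma).$$
We use three consequences of (3).

**(F1)** We have $0\le\ell(\Gamma;\Omega)\le|\Gamma\cap\Omega|$, and $\ell(\Gamma;\Omega)$ is nondecreasing in $\Omega$. Indeed, for $\Omega'\subseteq\Omega$,
$$\ell(\Gamma;\Omega')\le\ell(\Gamma\cap\Omega';\Omega)\le\ell(\Gamma;\Omega).$$

**(F2)** The loss is subadditive in $\Gamma$. This follows from (F1) and the identity
$$\ell(\Gamma\cup\Gamma';\Omega)=\ell(\Gamma;\Omega)+\ell(\Gamma';\Omega\setminus\Gamma).$$

**(F3)** If $\Gamma$ is disjoint from $\Omega$, then adding its elements one at a time gives
$$\sum_{e\in\Gamma}\big[D(\Omega\cup\{e\})-D(\Omega)\big]\le D(\Omega\cup\Gamma)-D(\Omega).$$

Put $\Omega_k=\mathcal W_k\cup\mathcal K_k$, a disjoint union. Since user $k$ decodes, (3) gives
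$$D(\Omega_k)-D(\mathcal K_k)=|\mathcal W_k|.\tag{4}$$
A user who misses $f$ knows nothing in $C_f$. Hence $X$ and the messages outside $C_f$ determine $x_{C_f}$, and so $|C_f|=\ell(C_f;\mathcal E)\le S$. Averaging over $f$ gives
$$S\ge\delta K.\tag{5}$$

For every user $k$ and packet $f$, define
$$\lambda(k,f)=\ell(C_f;\Omega_k).$$
If $k$ misses $f$, then $C_f\cap\Omega_k=\{(k,f)\}$. Therefore
$$\lambda(k,f)\le1\qquad\text{for }(k,f)\in\mathcal E.\tag{6}$$

**Lemma 1.** *For any users $k_1,\dots,k_m$ and packets $f_1,\dots,f_m$,*
$$\sum_{j=1}^m\lambda(k_j,f_j)\le S+\sum_{j<h}\lambda(k_j,f_h).$$

*Proof.* For $0\le j\le m$, let $\mathcal E_j=\mathcal E\setminus\bigcup_{h>j}C_{f_h}$. Then $\mathcal E_{j-1}=\mathcal E_j\setminus C_{f_j}$. Telescoping and (F1) give
$$S\ge\sum_j\ell(C_{f_j};\mathcal E_j)\ge\sum_j\big[D(\Omega_{k_j}\cap\mathcal E_j)-D(\Omega_{k_j}\cap\mathcal E_{j-1})\big].$$
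By (F2),
$$D(\Omega_{k_j}\cap\mathcal E_j)\ge D(\Omega_{k_j})-\sum_{h>j}\lambda(k_j,f_h).$$
Since $D$ is monotone,
$$D(\Omega_{k_j}\cap\mathcal E_{j-1})\le D(\Omega_{k_j}\setminus C_{f_j})=D(\Omega_{k_j})-\lambda(k_j,f_j).$$
Substituting these two bounds proves the lemma. ∎

**Lemma 2.** *Let $T$ and $y$ be positive integers, and let $y'\ge2y^2$. Put*
$$P_f=\{k:\lambda(k,f)\le S/y'\},\qquad P_f^+=\{k:\lambda(k,f)\le S/y\}.$$
*Any set of packets $f$ that all satisfy $|P_f^+\setminus P_f|\le K/T$ can be partitioned into at most $(2T)^{2y}$ classes, with $|P_f\triangle P_{f'}|\le8K/T$ within each class.*

*Proof.* Take a maximal subset $\mathcal G_0$ of these packets such that $|P_f\triangle P_{f'}|>4K/T$ for all distinct $f,f'\in\mathcal G_0$. Assign each packet to a member of $\mathcal G_0$ within distance $4K/T$. This gives $|\mathcal G_0|$ classes of the required diameter. It remains to bound $|\mathcal G_0|$.

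Let $\mathcal G\subseteq\mathcal G_0$ have size $g\ge2$. Over ordered pairs of distinct $f,f'\in\mathcal G$, the mean of $|P_{f'}\setminus P_f|$ exceeds $2K/T$. Hence the mean of $|P_{f'}\setminus P_f^+|$ exceeds $K/T$. Averaging over the $Kg$ pairs $(k,f)$, we find $f\in\mathcal G$ and $k\notin P_f^+$ with
$$|\{f'\in\mathcal G:k\in P_{f'}\}|>\frac{g-1}T\ge\frac g{2T}.$$

Suppose $|\mathcal G_0|\ge(2T)^m$, where $m=2y$. We can then apply this step $m$ times, each time passing to the subset just found. The resulting pairs $(k_j,f_j)$ satisfy
$$\lambda(k_j,f_j)>S/y,\qquad\lambda(k_j,f_h)\le S/y'\quad(j<h).$$
Lemma 1 gives $2S<S+m^2S/(2y')\le2S$, a contradiction. ∎

**Lemma 3.** *Let $\beta>0$, and partition $[F]$ into classes. Each class $\mathcal C$ has a subset $J(\mathcal C)$ of size at most $S/\beta$ for which the following holds.*

*For each user $k$, declare any collection of classes good for $k$, and let $J_k$ be the union of their sets $J(\mathcal C)$. Call $(k,f)\in\mathcal E$ good if the class of $f$ is good for $k$. Then the number of good edges is at most*
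$$\beta F+\sum_k\Lambda_k,\qquad\text{where }\Lambda_k=\sum_{f\in J_k}\lambda(k,f).$$

*Proof.* For each class $\mathcal C$, start with $J=\emptyset$. While some $f\in\mathcal C$ has $\ell(C_f;\mathcal E\setminus C_J)>\beta$, add $f$ to $J$. Each addition lowers $D(\mathcal E\setminus C_J)$ by more than $\beta$. So the final set $J(\mathcal C)$ has size at most $S/\beta$.

For $f\in\mathcal C\setminus J(\mathcal C)$ and $e\in C_f$, put
$$\mathcal B_f=\mathcal E\setminus C_{J(\mathcal C)\cup\{f\}},\qquad\iota(e)=D(\mathcal B_f\cup\{e\})-D(\mathcal B_f).$$
For $f\in J(\mathcal C)$ and $e\in C_f$, put $\iota(e)=0$. By (F3) and the stopping rule,
$$\sum_{e\in C_f}\iota(e)\le\beta\qquad\text{for every }f.\tag{7}$$

Fix $k$, and let $\Omega'=\Omega_k\setminus C_{J_k}$. By (F2), $D(\Omega')\ge D(\Omega_k)-\Lambda_k$. Also $\Omega'\setminus\mathcal W_k\subseteq\mathcal K_k$. Using (4) and then (F2),
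$$|\mathcal W_k|-\Lambda_k\le\ell(\mathcal W_k;\Omega')\le\sum_{e\in\mathcal W_k}\ell(\{e\};\Omega').\tag{8}$$

Every term on the right is at most $1$. We claim that the term of a good edge $e=(k,f)$, with $f\in\mathcal C$, is at most $\iota(e)$.

- If $f\in J(\mathcal C)$, then $e\notin\Omega'$ and the term is zero.
- Otherwise, $J(\mathcal C)\subseteq J_k$ and $\Omega_k\cap C_f=\{e\}$ give $\Omega'\subseteq\mathcal B_f\cup\{e\}$. The claim follows from (F1).

By (8), the number of good edges at $k$ is therefore at most $\Lambda_k+\sum_{e\in\mathcal W_k}\iota(e)$. Sum over $k$ and apply (7). ∎

We now prove the theorem.

*Proof of Theorem 3.* Set
$$\sigma=\frac S{\delta^2K},\qquad T=\lceil128\sigma\rceil,\qquad\beta=\frac{\delta K}4.$$
By (5), $\sigma\ge1$, so $128\le T\le129\sigma$. Also $S/\beta\le\delta T/32$. Define
$$y_0=\max\left\{2T,\left\lceil\frac S{\delta F}\right\rceil\right\},\qquad y_r=y_{r-1}^{\,3y_{r-1}}\quad(r\in[T]).$$
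We claim that $S<y_T$. Suppose instead that $S\ge y_T$.

*Forming the classes.* For $0\le r\le T$, let $P_f^r=\{k:\lambda(k,f)\le S/y_r\}$. These sets decrease with $r$. Since $S/y_r\ge1$, each of them contains all users who miss $f$, by (6).

Give each packet $f$ a level $r\in[T]$ with $|P_f^{r-1}\setminus P_f^r|\le K/T$. Such a level exists because the $T$ differences are disjoint. Apply Lemma 2 to the packets of level $r$, with $y=y_{r-1}$ and $y'=y_r$. This splits them into at most $(2T)^{2y_{r-1}}$ classes.

Apply Lemma 3 to the resulting partition of $[F]$. Declare a class $\mathcal C$ of level $r$ good for $k$ if $k\in P_{f'}^r$ for every $f'\in J(\mathcal C)$.

*Counting the edges that are not good.* Let $f\in\mathcal C$ have level $r$. If $(k,f)\in\mathcal E$ is not good, then $k\in P_f^r\setminus P_{f'}^r$ for some $f'\in J(\mathcal C)$. The number of such edges at $f$ is at most
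$$\frac{\delta T}{32}\cdot\frac{8K}T=\frac{\delta K}4.$$
In total, at most $\delta KF/4$ edges are not good.

*Counting the good edges.* A packet of level $r$ in $J_k$ contributes at most $S/y_r$ to $\Lambda_k$. Since $2T\le y_0\le y_{r-1}$, we have $(2T)^{2y_{r-1}}/y_r\le y_0^{-3}$. Using also $S\le y_0\delta F$,
$$\Lambda_k\le\sum_{r=1}^T(2T)^{2y_{r-1}}\cdot\frac{\delta T}{32}\cdot\frac S{y_r}\le\frac{T^2S}{32y_0^3}\le\frac{\delta F}4.$$
By Lemma 3, at most $\beta F+\delta KF/4=\delta KF/2$ edges are good.

The two counts give $|\mathcal E|\le\frac34\delta KF$, a contradiction. Hence $\delta K\le S<y_T$.

*Solving for $S$.* For $y\ge32$, we have $(y^{3y})^2\le2^{y^2}$ and $y^2\le2^y$. Therefore
$$\log^*(\delta K)\le\log^*(y_T^2)\le T+\log^*(y_0^2)\le T+1+\log^*y_0.$$
Since $\log^*\lceil y\rceil=\log^*y$,
$$\log^*y_0\le\log^*(2T)+\log^*\frac S{\delta F}.$$
Finally, $T\ge128$ gives $T+1+\log^*(2T)\le1.1\,T\le150\sigma$. Thus
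$$\log^*(\delta K)-\log^*\frac S{\delta F}\le\frac{150S}{\delta^2K}.\qquad∎$$

## Appendix B: Proof of Theorem 6

Let $b=\lceil\delta L/2\rceil\le L$. Form $K'=\lfloor K/b\rfloor\ge K/(2b)$ disjoint groups of $b$ consecutive users. A group reads at most $L+b-1\le(1+\delta/2)L$ caches. These hold at most
$$(1+\delta/2)(1-\delta)F\le(1-\delta/2)F$$
packet indices.

Treat each group as one user in the reduction of Section V-A. Its message for a missing index $f$ consists of packet $f$ of each of its $b$ requested files. We obtain an $\mathcal E$-ICP with $K'$ users, at least $(\delta/2)K'F$ edges, and rate $S=RF/b$. Moreover,
$$\frac S{(\delta/2)F}=\frac{2R}{\delta b}\le\frac{4\rho}{\delta^2},\qquad\frac{\delta K'}2\ge\frac{\delta K}{4L}.$$
We may assume that the bracket in Theorem 6 is positive. Theorem 3 then gives
$$\frac{RF}b\ge\frac{\delta^2}{600}\cdot\frac K{2b}\left(\log^*\frac{\delta K}{4L}-\log^*\frac{4\rho}{\delta^2}\right).$$
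The result follows from $R\le\rho L$. ∎

## Appendix C: Proof of Theorem 7

*Upper bound.* We use the scheme of [1] in which each packet has one copy. Store packet $(a,f)$ in cache $f$ only. For each $a$ and each pair of users $\{k,k'\}$, send the XOR of packet $(a,k')$ of the file requested by $k$ and packet $(a,k)$ of the file requested by $k'$. The rate is $c\binom K2/(cK)=(K-1)/2$.

*Lower bound.* We reorder the ring so that the users who know a given packet lie close together. The dilation that does this is the standard rectification device of additive number theory [19].

Choose a base point $\alpha_a$ in each nonempty $A_a$. The memory constraint gives $\sum_a|A_a|\le ci$. So there are at most $ci-1$ nonzero differences $\alpha-\alpha_a$ with $\alpha\in A_a$.

By Dirichlet's simultaneous approximation theorem, there is an integer $1\le u\le Q^{ci-1}$ such that every $u(\alpha-\alpha_a)/K$ is within $1/Q$ of an integer. The definition of $Q$ also gives $uL/K\le1/Q$.

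Place user $k$ at the point $uk/K$ of the circle $\mathbb R/\mathbb Z$. Packet $(a,f)$ is known to the users $f+\alpha-l$, with $\alpha\in A_a$ and $0\le l<L$. These users all lie in an arc of length $w=3/Q$. We may assume $w<1$, since the bound is trivial otherwise.

Order the users by going around the circle from a uniformly random starting point, breaking ties arbitrarily. Fix a packet that some cache stores, and choose coordinates in which its arc is $[0,w]$. A user at position $v\in(w,1)$ precedes everyone who knows the packet whenever the starting point lies in $(w,v]$. So for every $v\in[0,1)$, this event has probability at least $v-w$.

The users occupy $n=K/\gcd(u,K)\ge K/u\ge Q$ equally spaced positions, each equally often. Their mean position is thus at least $1/2-1/(2Q)$. The expected number of users who precede everyone knowing the packet is therefore at least
$$K\left(\frac12-\frac1{2Q}-\frac3Q\right)\ge K\left(\frac12-\frac4Q\right).$$
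For a packet stored nowhere, this number is $K$.

The sum of these numbers over all $F$ packets is the right side of (1). Taking expectations and using $S=RF$ gives $R\ge(1/2-4/Q)K$. ∎
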